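# All or Nothing from Two Mechanisms: Identifiability under Affine Dynamics Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

When latent variables evolve under known mechanisms, an encoder is identified up to the maps that commute with those mechanisms. Ahuja, Hartford and Bengio, who proved this, also gave a test for affine mechanisms that differ only in their offsets. How far can such tests be extended? We show that no test can cover two affine mechanisms with different matrices. In a fixed dimension, we construct pairs of invertible affine maps with integer coefficients for which one of two things happens. Either the true encoder is the only measurable solution, or analytic solutions approximate arbitrary prescribed values at any finite set of states in distinct orbits. No algorithm can tell which. The same holds for unknown affine mechanisms and for a single stochastic mechanism. For mechanisms that share a matrix, we give a necessary and sufficient condition for identification and the exact number of offsets needed, and we refute a regularity conjecture of Ahuja et al.

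## 1 Introduction

Representation learning aims to recover the latent variables behind high-dimensional observations. Independent samples do not determine these variables (Hyvärinen and Pajunen, 1999; Locatello et al., 2019), so every guarantee depends on additional structure. Much of the literature places that structure on the latent distribution. Ahuja et al. (2021) place it on the dynamics. They show that if the mechanisms that move the latent state are known, the remaining ambiguity consists exactly of the *equivariances*, the maps that commute with every mechanism.

To turn this into a guarantee one has to find the equivariances. Ahuja et al. do so for mechanisms $z\mapsto Mz+b_i$ with a common matrix $M$, under an eigenvalue condition, a rank condition and a regularity assumption. The answer is sensitive to the mechanisms even on the line. The pair $2z,\ 2z+1$ identifies $z$. The pair $-z,\ -z+1$ does not, because both maps commute with $z+\sin(2\pi z)/(4\pi)$. The natural next case is a system that switches between affine mechanisms with different matrices. Since everything is affine and known, one might expect another condition from linear algebra.

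Our main result, in Section 2.1, is that no such condition exists. **It is undecidable whether two known affine mechanisms identify the latent state.** This holds in a fixed dimension, for invertible maps with integer coefficients. It holds even under the promise that the mechanisms either determine the encoder completely or leave it locally arbitrary. Relaxing the notion of identification, or restricting to analytic encoders, therefore does not help.

The construction hides a translation among the compositions of the mechanisms and their inverses. The translation is present exactly when a given word is trivial in a group with unsolvable word problem. If it is present, the error of any equivariance is periodic, and this forces the error to vanish. The main work is the other case, where we must show that no other combination of the mechanisms constrains the encoder. We do this by arranging that only finitely many group elements return any bounded set to itself.

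Sections 2.2 and 3 extend the result to unknown and to stochastic mechanisms. Section 4 settles the case of a common matrix: identification is equivalent to controllability together with an arithmetic condition, and for almost every matrix two offsets suffice in place of $d+1$. Thus, for rational data, one matrix gives a problem solvable in polynomial time and two matrices give an undecidable one. Section 5 reviews related work and Section 6 discusses limitations.

## 2 Limits of mechanism based identification

**Data generation process.** We use the model of Ahuja et al. (2021) with latent space $\mathbb R^d$:
$$x_t\leftarrow g(z_t),\qquad z_{t+1}\leftarrow m_t(z_t).$$
The decoder $g$ is injective, and each $m_t$ belongs to a finite set $\mathcal M^*$. Transitions are available from every state under every mechanism. An encoder $\hat z$ is consistent with them if $\hat z(x_{t+1})=m_t(\hat z(x_t))$. In terms of $a=\hat z\circ g$, this says
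$$a\circ m=m\circ a\qquad\text{for all }m\in\mathcal M^*. \tag{1}$$
We call any solution $a:\mathbb R^d\to\mathbb R^d$ an equivariance, whether or not it is invertible.

An *integer affine* map is $z\mapsto Mz+b$ with $M\in GL_d(\mathbb Z)$ and $b\in\mathbb Z^d$. Its *linear part* is $M$. Let $\Gamma$ be the group generated by $\mathcal M^*$. An equivariance commutes with all of $\Gamma$, so its value at $z$ determines its values on the orbit $\Gamma z$. The group acts *freely* if no element other than the identity has a fixed point. It acts *properly* if, for each compact $K$, only finitely many $\gamma\in\Gamma$ satisfy $\gamma K\cap K\ne\emptyset$.

**Definition 1. Rigid and flexible mechanisms.** The set $\mathcal M^*$ is *rigid* if every measurable $a$ that satisfies (1) almost everywhere equals the identity almost everywhere. It is *flexible* if, for all $z_1,\dots,z_k$ in distinct orbits, all targets $z'_1,\dots,z'_k$ and all $\eta>0$, some analytic diffeomorphism $a$ satisfies (1) and $\|a(z_i)-z_i'\|<\eta$ for every $i$.

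Rigid mechanisms identify the latents exactly. Flexible mechanisms do not identify them up to offsets, up to affine maps, or (for $d\ge2$) up to permutations and componentwise maps.

### 2.1 Identifying encoders when two affine mechanisms are known

Fix a finitely presented group $G=\langle\mathcal S\mid\mathcal R\rangle$ such that no algorithm decides whether a word $w$ in $\mathcal S^{\pm1}$ equals $1$ in $G$. Such groups exist (Novikov, 1955; Boone, 1959).

**Theorem 2.1.** *There are a dimension $d$, an integer affine map $m_1$ of $\mathbb R^d$, and an algorithm that turns each word $w$ into an integer affine map $m_2$ of $\mathbb R^d$, such that:*

*(a) if $w=1$ in $G$, then $\{m_1,m_2\}$ is rigid;*

*(b) if $w\ne1$ in $G$, then the group generated by $m_1,m_2$ acts freely and properly, and $\{m_1,m_2\}$ is flexible.*

*Hence no algorithm distinguishes rigid pairs from flexible pairs. The same holds in dimension $24$ with a fixed larger number of mechanisms, only one of which depends on $w$.*

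The proof uses four lemmas, proved in Sections A.1–A.4.

The first converts the word problem into an inequality. Let $F$ be the free group with basis $\mathcal S\cup\{y,t_1,t_2\}$. Write $|p|$ for the length of $p\in F$, and $[u,v]=uvu^{-1}v^{-1}$. Put
$$u_1=[w,y],\qquad u_2=[w,y^2],\qquad \zeta_w=[u_1,t_1][u_2,t_2].$$
Let $H_w\le F\times F\times\mathbb Z$ be generated by
$$(s,s;0)\ \text{ for $s$ in the basis of $F$},\qquad (r,1;0)\ \text{ for } r\in\mathcal R,\qquad (\zeta_w,1;1).$$
Let $R$ be the normal closure of $\mathcal R$ in $F$. It is nontrivial because $G$ is not free. The generators of the first two kinds show that $H_w\supseteq R\times R\times\{0\}$.

**Lemma 1.** *If $w=1$ in $G$, then $(1,1;1)\in H_w$. If $w\neq1$ in $G$, then every $(p,q;n)\in H_w$ satisfies*
$$|n|\le|p|+|q|. \tag{2}$$

The second lemma builds one affine action that is proper on all subgroups obeying (2). Let $\bar F$ be another copy of $F$, and let $*$ denote the free product. A group of matrices is *irreducible* if its only invariant subspaces are $0$ and the whole space.

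**Lemma 2.** *There is a homomorphism $\rho$ from $(F\times F\times\mathbb Z)*\bar F$ to the integer affine maps of $\mathbb R^{24}$ with the following properties, for every subgroup $H\le F\times F\times\mathbb Z$.*

*(a) $\rho(1,1;1)$ is a nonzero translation.*

*(b) If all elements of $H$ satisfy (2), then $H*\bar F$ acts freely and properly through $\rho$.*

*(c) If $H\supseteq R\times R\times\{0\}$, then the linear parts of the commutator subgroup of $\rho(H*\bar F)$ form an infinite irreducible group.*

The last two lemmas pass from groups to encoders.

**Lemma 3.** *A set of integer affine mechanisms is rigid if the group it generates satisfies:*

*$(\star)$ it contains a nonzero translation, and its linear parts form an infinite irreducible group.*

**Lemma 4.** *A set of invertible affine mechanisms in dimension $d\ge2$ is flexible if the group it generates acts freely and properly.*

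*Proof of Theorem 2.1.* **Dimension 24.** Let $\Gamma=\rho(H_w*\bar F)$. Take as mechanisms the images of the generators of $H_w$ and of the basis of $\bar F$. Only $\rho(\zeta_w,1;1)$ depends on $w$, and it is computed by composing fixed maps. If $w\ne1$, then Lemmas 1, 2(b) and 4 give (b). If $w=1$, then Lemmas 1, 2(a) and 2(c) give $(\star)$, and Lemma 3 gives (a).

When $w=1$, the commutator subgroup $\Delta=[\Gamma,\Gamma]$ also satisfies $(\star)$. Indeed, the commutator of a map with linear part $L$ and the translation by $v\neq0$ is the translation by $Lv-v$. By irreducibility this is nonzero for some $L$.

**Two mechanisms.** List the mechanisms above and their inverses as $\gamma_1,\dots,\gamma_k$. The number $k$ does not depend on $w$. Put $J=2^k$ and $d=24(2J+1)$, and write a state as $(X_{-J},\dots,X_J)$ with blocks $X_j\in\mathbb R^{24}$. Fix a basis element $\bar s$ of $\bar F$ and define
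$$m_1(X_{-J},\dots,X_J)=(\rho(\bar s)X_J,\ X_{-J},\dots,X_{J-1}).$$
Let $m_2$ act by $\gamma_i$ on block $2^i$ for $i=1,\dots,k$, and trivially on the other blocks.

Suppose $w=1$. The map $\beta_i=m_1^{-2^i}m_2m_1^{2^i}$ acts by $\gamma_l$ on block $2^l-2^i$ for each $l$, and trivially elsewhere. A nonzero difference $2^l-2^i$ determines $l$ and $i$. So for $i\ne j$, block $0$ is the only block on which both $\beta_i$ and $\beta_j$ can act nontrivially. Hence $[\beta_i,\beta_j]$ acts by $[\gamma_i,\gamma_j]$ on block $0$ and trivially elsewhere.

Conjugating by products of the $\beta_l$ shows that $\langle m_1,m_2\rangle$ contains $\Delta$ acting on block $0$. Conjugating by powers of $m_1$ gives the same for every block. The group therefore contains a nonzero translation and has infinitely many linear parts.

Now let an invariant subspace contain a vector with $X_j\neq0$. Apply $L-I$, for a suitable linear part $L$ of $\Delta$ acting on block $j$, to obtain a nonzero vector supported on that block. By irreducibility the subspace contains the whole block, and by applying $m_1$ it contains every block. Thus $(\star)$ holds, and Lemma 3 gives (a).

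Suppose $w\ne1$. Both mechanisms lie in the group $W$ generated by $\Gamma^{2J+1}$ and the cyclic shift of the blocks. The subgroup $\Gamma^{2J+1}$ has finite index and acts freely and properly, so $W$ acts properly.

Since $\Gamma\cong H_w*\bar F$, the exponent sum of $\bar s$ is a homomorphism $\Gamma\to\mathbb Z$. Summing it over the blocks gives a homomorphism $\Theta:W\to\mathbb Z$ with $\Theta(m_1)=1$ and $\Theta(m_2)=0$. If a word in $m_1,m_2$ fixes a point, it has finite order by properness, so $\Theta$ vanishes on it. Its exponent sum in $m_1$ is then zero. It therefore lies in $\Gamma^{2J+1}$ and is the identity. The action is free, and Lemma 4 gives (b). ∎

A learner fits (1) only approximately and on a bounded region. It is therefore natural to ask for a number $T$ such that every map $a$ satisfies
$$\|a(0)\|\ \le\ T\,\max_{i=1,2}\ \sup_{\|z\|\le T}\|a(m_i(z))-m_i(a(z))\|. \tag{3}$$
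This bounds the encoder's error at the single state $0$ by its prediction error.

**Corollary 1.** *Each rigid pair in Theorem 2.1 satisfies (3) for some integer $T$. The least such $T$ is not bounded by any computable function of the coefficients of the pair.*

The proof is in Section A.5. So even among systems that are exactly identified, no formula says how accurately, and over how large a region, the transitions must be fitted.

### 2.2 Identifying encoders when the affine mechanisms are unknown

Suppose the learner knows only that the mechanisms are affine. It then seeks $a$ and affine maps $\tilde m_1,\tilde m_2$ with
$$a\circ m_i=\tilde m_i\circ a,\qquad i=1,2. \tag{4}$$
Ahuja et al. call such $\tilde m_i$ imitators. Every invertible affine $a$ is now a solution, so the best possible outcome is identification up to an affine map.

**Theorem 2.2.** *Let $m_1,m_2$ be as in Theorem 2.1. If $w=1$ in $G$, every nonconstant continuous solution $a$ of (4) is an invertible affine map. If $w\ne1$, some non-affine analytic diffeomorphism solves (4). Hence identifiability up to affine maps is undecidable.*

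The proof is in Section A.6.

## 3 Stochastic mechanisms

For a stochastic mechanism $m(z,U)$, the relevant maps are the equivariances in distribution. These satisfy $a(m(z,U))\overset d=m(a(z),U)$ for all $z$ (Ahuja et al., 2021, Theorem 3.1). Here one mechanism is enough for undecidability.

**Corollary 2.** *Identifiability is undecidable for a single known mechanism that applies one of two integer affine maps, with probabilities $1/3$ and $2/3$.*

*Proof.* The measure $\frac13\delta_u+\frac23\delta_v$ determines the ordered pair $(u,v)$. Equivariance in distribution is therefore the same as (1) for the two maps, and Theorem 2.1 applies. ∎

## 4 A sharp form of the existing affine result

We return to mechanisms with a common matrix,
$$m_i(z)=Mz+b_i,\qquad i=0,\dots,k,$$
where $M\in GL_d(\mathbb R)$ and $b_i\in\mathbb R^d$ are known. Theorem 2.2 of Ahuja et al. (2021) gives identification up to a translation. It requires distinct eigenvalues, $d+1$ affinely independent offsets, and a difference of offsets with no zero coordinate in the eigenbasis. It also requires $a$ to be analytic and to satisfy a regularity condition (their Assumption 2), which they conjecture to be unnecessary.

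**The conjecture fails in every dimension.** Take $M=\operatorname{diag}(1,2,\dots,d)$ and the offsets $0,\ (1,\dots,1),\ e_2,\dots,e_d$. All the other hypotheses hold. Yet the analytic diffeomorphism $a(z)=z+\frac1{4\pi}\sin(2\pi z_1)e_1$ commutes with every mechanism.

This type of example is the only obstruction beyond a rank condition. Write $\mathrm e(t)=e^{2\pi it}$. Let $\Lambda$ be the additive group generated by the vectors $M^j(b_i-b_0)$ with $j\in\mathbb Z$, and let $\Lambda^*=\{\xi\in\mathbb R^d:\xi\cdot\Lambda\subseteq\mathbb Z\}$.

**Definition 2. Controllability and resonance.** The mechanisms are *controllable* if $\Lambda$ spans $\mathbb R^d$. A *resonance* is a nonzero $\xi\in\Lambda^*$ that is periodic under $M^\top$, with least period $n$, and for which $\mathrm e(\xi\cdot m_0^n(0))$ is an eigenvalue of $M^n$.

**Theorem 4.1.** *The following are equivalent.*

*(i) Every analytic diffeomorphism satisfying (1) is a translation.*

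*(ii) Every measurable map satisfying (1) almost everywhere equals a translation almost everywhere.*

*(iii) The mechanisms are controllable and have no resonance.*

Let $\mu$ be the largest geometric multiplicity of a complex eigenvalue of $M$. Call $M$ *exceptional* if, for some $n\ge2$, every primitive $n$-th root of unity is an eigenvalue of geometric multiplicity $\mu$.

**Corollary 3.** *(a) The least number of offsets that identify the latents up to a translation is $\mu+2$ if $M$ is exceptional, and $\mu+1$ otherwise. Almost every choice of that many offsets succeeds.*

*(b) For rational $M$ and $b_i$, identification holds if and only if the mechanisms are controllable and no eigenvalue of $M$ is a root of unity. This can be checked in polynomial time.*

The proofs are in Sections A.7 and A.8.

**Illustrating Corollary 3.** A rotation of the plane by a fifth of a turn needs two offsets, and a rotation by a quarter turn needs three. In $\mathbb R^d$ a generic matrix needs two, $M=I$ needs $d+1$, and $M=-I$ needs $d+2$.

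## 5 Related works

| Approach | Dynamics | Type of result |
|---|---|---|
| Ahuja et al. (2021) | One matrix, $d+1$ offsets | Sufficient condition, regular analytic $a$ |
| Ahuja et al. (2022) | $M=I$, sparse offsets | Sufficient condition |
| Zhang and Xie (2024) | Controllable canonical form, a continuum of inputs | Sufficient condition, differentiable $a$ |
| González Laiz et al. (2025), Klindt et al. (2026), Zhang et al. (2026) | Additive Gaussian noise | Affine or orthogonal identification |
| Balsells-Rodas et al. (2026) | Noisy switching, piecewise linear decoder | Sufficient conditions |
| Theorem 4.1 | One invertible matrix, any finite set of offsets | Necessary and sufficient condition |
| Theorem 2.1 | Two integer affine maps | No decidable criterion exists |

*Table 1: Identifiability results for latent dynamics.*

Work since Ahuja et al. (2021) has enlarged the class of dynamics known to give identification (Table 1). The closest to Theorem 4.1 is Zhang and Xie (2024), who use controllability with inputs that range over an interval. Resonances arise only when the set of offsets is much thinner than this. The Fourier argument we use goes back to the study of conjugacies of toral maps (Adler and Palais, 1965; Walters, 1968).

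**Undecidability.** Boundedness and reachability are undecidable for pairs of matrices (Blondel and Tsitsiklis, 2000; Bell and Potapov, 2008). Discreteness in $SL_2(\mathbb C)$ is undecidable in the Blum–Shub–Smale model (Kapovich, 2016). These results do not control the nonlinear maps that commute with the matrices. We know of no earlier undecidability result for identification from mechanisms.

The first two coordinates of $H_w$ form a fibre product of Mihailova (1958). Bridson and Miller (2009) showed that the abelianization of such groups is not computable. Lemma 1 adds the uniform bound (2), using the bounded flows that exist on nonamenable graphs (Block and Weinberger, 1992). The reduction to two generators adapts Neumann and Neumann (1959). The invariant measure argument in Lemma 3 is in the style of Furstenberg (1976).

**Proper affine actions.** Margulis (1983) discovered that free groups can act properly by affine maps, and Goldman and Margulis (2000) related this to derivatives of eigenvalues under deformation. Smilga (2016) constructed such actions on semisimple Lie algebras. Danciger, Guéritaud and Kassel (2020) constructed proper affine actions of all right-angled Artin groups, which include the group in Lemma 2. We use the same kind of action on a Lie algebra, but need a different conclusion: the whole group must be rigid, while the subgroups obeying (2) act properly. Our estimates use ping-pong (Tits, 1972), and Lemma 5 below is a version of the avalanche principle (Goldstein and Schlag, 2001).

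## 6 Discussion and limitations

For affine mechanisms with one matrix, the equivariance characterization can be turned into a complete test. For two matrices it cannot. Several questions remain.

First, Theorem 2.1 is a worst-case statement. It does not rule out sufficient conditions that cover most systems of interest. Second, the dimension is $24$ for many mechanisms and a much larger constant for two. We have not optimized either, and we do not know whether the planar problem is decidable. Third, our reduction shows that the non-identified systems cannot be enumerated by an algorithm, but it leaves open whether the identified ones can. Finally, the randomness in Corollary 2 is discrete, and the construction says nothing about noise with a density.

## A Appendix

### A.1 Proof of Lemma 1

If $w=1$ in $G$, then $\zeta_w\in R$. So $H_w$ contains both $(\zeta_w,1;0)$ and $(\zeta_w,1;1)$, and hence $(1,1;1)$.

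Suppose $w\ne1$, and let $\hat G=G*\langle y\rangle$. For any groups $A,B$, the commutators $[a,b]$ with $a\in A\setminus\{1\}$ and $b\in B\setminus\{1\}$ freely generate a subgroup of $A*B$ (Serre, 1980, §I.1.3). So $u_1,u_2$ freely generate a subgroup of $\hat G$.

Join each $\sigma\in\hat G$ to $u_1\sigma$ and to $u_2\sigma$. Every component of this graph is a 4-regular tree. Choose an end of each tree and direct all edges toward it. Each vertex then has exactly one outgoing edge.

Let $\phi_i(\sigma)=1$ if the edge $\{\sigma,u_i\sigma\}$ points away from $\sigma$, and $\phi_i(\sigma)=0$ otherwise. Let $\hat G$ act on functions by $(u\phi)(\sigma)=\phi(u^{-1}\sigma)$. Then $(u_i\phi_i-\phi_i)(\sigma)$ equals $1$ minus the number of outgoing edges among $\{\sigma,u_i\sigma\}$ and $\{\sigma,u_i^{-1}\sigma\}$. Summing over $i$,
$$(u_1\phi_1-\phi_1)+(u_2\phi_2-\phi_2)=\mathbf 1,$$
where $\mathbf 1$ is the constant function.

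Consider the group of pairs $(\phi,\sigma)$, with $\phi:\hat G\to\mathbb Z$ bounded, under the product $(\phi,\sigma)(\phi',\sigma')=(\phi+\sigma\phi',\sigma\sigma')$. The element $c=(\mathbf 1,1)$ is central. Define a homomorphism $\theta$ on $F$ by $\theta(s)=(0,s)$ for $s\in\mathcal S\cup\{y\}$ and $\theta(t_i)=(\phi_i,1)$. It kills $\mathcal R$, and the displayed identity gives $\theta(\zeta_w)=c$.

Since $c$ is central, the triples $(p,q;n)$ with $\theta(p)=\theta(q)c^n$ form a subgroup. It contains the generators of $H_w$. So for $(p,q;n)\in H_w$, the first component of $\theta(q^{-1}p)$ is $n\mathbf 1$. That component is also a sum of at most $|p|+|q|$ functions bounded by $1$ in absolute value. This proves (2). ∎

### A.2 Proof of Lemma 2

**Dual numbers.** Let $\mathbb D=\mathbb R[\epsilon]/(\epsilon^2)$, and let $\mathbb Z[\epsilon]$ be the subring with integer coefficients. For $u=u_0+\epsilon u_1$ put $|u|=|u_0|+|u_1|$. In this section the norm of a matrix or vector is the sum of the norms of its entries. It is submultiplicative for ordinary and Kronecker products.

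The element $u$ is a unit when $u_0\neq0$, and we then put $\ell(u)=u_1/u_0$. We have
$$\ell(uv)=\ell(u)+\ell(v),\qquad |\ell(u)|\le|u|\,|u^{-1}|.$$

Identify $\mathbb R^{24}$ with the traceless real $5\times5$ matrices, and $\mathbb Z^{24}$ with the integer ones. A matrix $P=P_0+\epsilon P_1\in SL_5(\mathbb Z[\epsilon])$ has $\det P_0=1$ and $\operatorname{tr}(P_1P_0^{-1})=0$. The formula
$$P\cdot X=(P_0X+P_1)P_0^{-1}$$
therefore defines an action by integer affine maps. It gives $P_1=(P\cdot X)P_0-P_0X$. So if the $(1,1)$ entry $\pi$ of $P$ is a unit, then
$$|\ell(\pi)|\le\|P/\pi\|\,\big(\|X\|+\|P\cdot X\|\big)\qquad\text{for all }X. \tag{5}$$
To obtain properness we will make $\ell(\pi)$ grow while $\|P/\pi\|$ stays bounded.

**Lemma 5.** *Let $C\ge1$, $\delta=1/(12C^4)$, $K=120C^6$ and $k\ge1$. Let $f_0,\dots,f_k$ be rows and $v_1,\dots,v_{k+1}$ columns over $\mathbb D$, of a common size at most $5$ and of norm at most $C$. Suppose each $f_iv_{i+1}$ is a unit whose inverse has norm at most $C$. Let $\Pi=B_1\cdots B_k$, where $B_i=v_if_i+E_i$ and $\|E_i\|\le\delta$. Then $\pi=f_0\Pi v_{k+1}$ is a unit, and*
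$$|\pi^{-1}|\le K^k,\qquad|\ell(\pi)|\le Kk,\qquad\|\Pi/\pi\|\le K.$$

*Proof.* Put $x_{k+1}=v_{k+1}/(f_kv_{k+1})$. For $i=k,\dots,1$ define $c_i=f_{i-1}B_ix_{i+1}$ and $x_i=B_ix_{i+1}/c_i$.

Suppose inductively that $f_ix_{i+1}=1$ and $\|x_{i+1}\|\le4C^2$. Then $B_ix_{i+1}=v_i+E_ix_{i+1}$ has norm at most $2C$, and $|c_i-f_{i-1}v_i|\le4C^3\delta\le1/(2C)$. By the Neumann series, $c_i$ is a unit with $|c_i^{-1}|\le2C$. Also $|c_i|\le2C^2$. Thus $f_{i-1}x_i=1$ and $\|x_i\|\le4C^2$, which continues the induction. Since $\pi=c_1\cdots c_k\,(f_kv_{k+1})$, the first two bounds follow.

For the third, take any column $y_{k+1}$ and put $y_i=B_iy_{i+1}/c_i$. Write $y_i=\tau_ix_i+y_i'$ with $\tau_i=f_{i-1}y_i$, so that $f_{i-1}y'_i=0$. Then
$$y_i=\tau_{i+1}x_i+\eta_i,\qquad \eta_i=E_iy'_{i+1}/c_i.$$
Hence $\tau_i=\tau_{i+1}+f_{i-1}\eta_i$ and $y_i'=\eta_i-(f_{i-1}\eta_i)x_i$. As $\|\eta_i\|\le2C\delta\|y'_{i+1}\|$,
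$$|\tau_i|+\|y_i'\|\le|\tau_{i+1}|+6C^3\|\eta_i\|\le|\tau_{i+1}|+\|y'_{i+1}\|.$$
At $i=k+1$ the left side is at most $6C^3\|y_{k+1}\|$. So $\|y_1\|\le24C^5\|y_{k+1}\|$. Finally, $\Pi y_{k+1}/\pi=y_1/(f_kv_{k+1})$. Summing over the standard basis vectors gives the third bound. ∎

**A representation of $F$.** To the $j$-th basis element $s$ of $F$ assign
$$Q_j=\begin{pmatrix}1&j\\0&1\end{pmatrix}\begin{pmatrix}2&1\\1&1\end{pmatrix}\begin{pmatrix}1&-j\\0&1\end{pmatrix},\qquad A(s)=Q_j^N\big(I+\epsilon N(Q_j-Q_j^{-1})\big).$$
This defines $A:F\to SL_2(\mathbb Z[\epsilon])$. The integer $N$ will be large. All constants below are independent of $N$ and of $H$.

The matrix $Q_j$ has eigenvalues $\lambda^{\pm1}$, where $\lambda=(3+\sqrt5)/2$, and eigenvectors $(j+(1\pm\sqrt5)/2,\ 1)$. These directions are all distinct, and none is a coordinate axis. Put
$$\alpha=\lambda^N(1+\epsilon N\sqrt5),$$
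so that $\ell(\alpha)=N\sqrt5$ and $|\alpha^{-1}|\to0$ as $N\to\infty$.

A *letter* is a basis element or its inverse. Each letter has a spectral decomposition
$$A(s)=\alpha\,v_sf_s+\alpha^{-1}v_{s^{-1}}f_{s^{-1}},$$
with real columns $v_s$ and rows $f_s$ that do not depend on $N$. Their first coordinates are nonzero, and $f_sv_{s'}\neq0$ unless $s'=s^{-1}$.

Let $\pi_p$ be the $(1,1)$ entry of $A(p)$. Apply Lemma 5 to the factors $A(s)/\alpha$ along the reduced word $p$, with $f_0=e_1^\top$ and $v_{k+1}=e_1$. For large $N$ we obtain a constant $K_1$ such that
$$\|A(p)/\pi_p\|\le K_1,\qquad|\pi_p^{-1}|\le(K_1|\alpha^{-1}|)^{|p|},\qquad\ell(\pi_p)\ge(N\sqrt5-K_1)|p|. \tag{6}$$
These bounds also hold for $p=1$.

**Definition of $\rho$, and proof of (a).** We define $\rho$ with values in $SL_5(\mathbb Z[\epsilon])$ and let it act on $\mathbb R^{24}$ as above. On $F\times F\times\mathbb Z$ it is block diagonal:
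$$\rho(p,q;n)=(1+\epsilon n)\,\big(A(p)\otimes A(q)\big)\ \oplus\ (1-4\epsilon n).$$
For a letter $\bar s$ of $\bar F$, let $\rho(\bar s)$ act as $A(s)$ on coordinates $1,5$ and as the identity on coordinates $2,3,4$. Then $\rho(1,1;1)$ acts as the translation by $\operatorname{diag}(1,1,1,1,-4)$, which proves (a).

**Proof of (b).** For $h=(p,q;n)\in H$ put $|h|=|p|+|q|$. By (2), $|h|\ge1$ unless $h$ is the identity. The $(1,1)$ entry of $\rho(h)$ is $\pi_h=(1+\epsilon n)\pi_p\pi_q$. By (2) and (6),
$$\ell(\pi_h)\ge(N\sqrt5-K_1-1)|h|. \tag{7}$$
The matrix $T_h=\rho(h)/\pi_h$ is block diagonal with $(1,1)$ entry $1$. Its $(5,5)$ entry is $(1-5\epsilon n)/(\pi_p\pi_q)$, so
$$|(T_h)_{55}|\le(1+5|h|)(K_1|\alpha^{-1}|)^{|h|}\le(6K_1|\alpha^{-1}|)^{|h|}.$$
This tends to $0$ as $N\to\infty$, uniformly over $h\ne1$. In particular $\|T_h\|\le K_1^2+1$ for large $N$.

Let $\bar v_s,\bar f_s$ be $v_s,f_s$ placed in coordinates $1,5$. Then $\rho(\bar s)/\alpha\to\bar v_s\bar f_s$ as $N\to\infty$. Moreover,
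$$e_1^\top T_h\bar v_s=(v_s)_1,\qquad\bar f_sT_he_1=(f_s)_1,\qquad\bar f_sT_h\bar v_{s'}=(f_s)_1(v_{s'})_1+(f_s)_2(v_{s'})_2(T_h)_{55}.$$
For $h\ne1$, the last expression tends uniformly to a nonzero constant. For $h=1$, it equals $f_sv_{s'}$. So for large $N$, all three expressions are units with uniformly bounded inverses, except for the last one when $h=1$ and $s'=s^{-1}$.

Write $\gamma\in H*\bar F$ in normal form,
$$\gamma=h_0\bar s_1h_1\cdots\bar s_kh_k,$$
where $h_i\in H$, the $\bar s_i$ are letters, and $h_i\neq1$ whenever $\bar s_{i+1}=\bar s_i^{-1}$. Put $|\gamma|=k+\sum_i|h_i|$. For $k\ge1$,
$$\rho(\gamma)=\alpha^k\pi_{h_0}\cdots\pi_{h_k}\,B_1\cdots B_k,$$
where $B_i=T_{h_{i-1}}\rho(\bar s_i)/\alpha$ for $i<k$ and $B_k=T_{h_{k-1}}\rho(\bar s_k)T_{h_k}/\alpha$.

By the preceding paragraph, for large $N$ Lemma 5 applies with a fixed $C$ and the choices
$$v_i=T_{h_{i-1}}\bar v_{s_i}\ (1\le i\le k),\quad v_{k+1}=e_1,\quad f_0=e_1^\top,\quad f_i=\bar f_{s_i}\ (1\le i<k),\quad f_k=\bar f_{s_k}T_{h_k}.$$
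Let $\pi_\gamma$ be the $(1,1)$ entry of $\rho(\gamma)$. Using (7), we obtain a constant $K_2\ge K_1^2+1$ with
$$\|\rho(\gamma)/\pi_\gamma\|\le K_2,\qquad\ell(\pi_\gamma)\ge(N\sqrt5-K_2)|\gamma|.$$
For $k=0$ these bounds were already shown. Now fix $N$ large enough for all the preceding steps and so that $N\sqrt5\ge K_2+1$. By (5),
$$|\gamma|\le K_2\big(\|X\|+\|\rho(\gamma)\cdot X\|\big)\qquad\text{for all }X\in\mathbb R^{24}.$$

By (2), only finitely many $\gamma$ have $|\gamma|$ below a given bound. The action is therefore proper, and its stabilizers are finite. Since $H*\bar F$ is a free product of torsion-free groups, it is torsion-free, and the action is free.

**Proof of (c).** Let $\mathbf G\le SL_5(\mathbb C)$ be the Zariski closure of the group of matrices $\rho(\gamma)$ at $\epsilon=0$, for $\gamma\in H*\bar F$.

By (6), $|\pi_p^{-1}|<1$ for $p\ne1$, so $A$ remains injective at $\epsilon=0$. The nontrivial normal subgroup $R$ of $F$ is a nonabelian free group. Proper algebraic subgroups of $SL_2(\mathbb C)$ are virtually solvable, so the images of $R$ and $F$ are Zariski dense in $SL_2(\mathbb C)$. Hence $\mathbf G$ contains $(U\otimes U')\oplus1$ for all $U,U'\in SL_2(\mathbb C)$. It also contains the copy of $SL_2(\mathbb C)$ on coordinates $1,5$.

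The Lie algebra of $\mathbf G$ thus contains $e_1e_5^\top$ and $e_5e_1^\top$. Conjugate these by $(U\otimes U')\oplus1$, taking each of $U,U'$ to be the identity or a quarter turn. This gives $e_ie_5^\top$ and $e_5e_i^\top$, up to sign, for all $i\le4$. These generate $\mathfrak{sl}_5$, so $\mathbf G=SL_5(\mathbb C)$.

Since $SL_5(\mathbb C)$ is perfect, the commutator subgroup is also Zariski dense. The linear parts act by conjugation on $\mathfrak{sl}_5$, which is an irreducible representation of $SL_5(\mathbb C)$ with finite kernel. This proves (c). ∎

### A.3 Proof of Lemma 3

Let $\Gamma$ satisfy $(\star)$, and write $L_\gamma$ for the linear part of $\gamma$. We record two consequences, which are used again later.

- The translations in $\Gamma$ form a nonzero subgroup $\Lambda\le\mathbb Z^d$ that is invariant under the $L_\gamma$. By irreducibility it has full rank.
- Every nonzero vector has an infinite orbit under the $L_\gamma$, and also under their transposes. Indeed, a finite orbit would span $\mathbb R^d$, and the linear parts would embed in its permutation group.

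Let $a$ be a measurable solution of (1), and put $\psi(z)=a(z)-z$. Then $\psi\circ\gamma=L_\gamma\psi$ almost everywhere for every $\gamma\in\Gamma$. In particular $\psi$ is a function on the torus $\mathbb R^d/\Lambda$, whose uniform measure is preserved by $\Gamma$. So the law $\nu$ of $\psi$ is a probability measure invariant under every $L_\gamma$.

Suppose $\nu\ne\delta_0$. Its support then spans $\mathbb R^d$, by irreducibility. The function
$$q(\xi)=\int\min(1,|\xi\cdot v|)\,d\nu(v)$$
is continuous, vanishes only at $0$, is nondecreasing along rays, and is invariant under the $L_\gamma^\top$. Therefore $\{q<\min_{\|\xi\|=1}q(\xi)\}$ is a bounded invariant neighbourhood of $0$. The integer matrices $L_\gamma$ are then bounded, hence finite in number, contradicting $(\star)$. Thus $\psi=0$ almost everywhere. ∎

### A.4 Proof of Lemma 4

Let $\Omega\subseteq(\mathbb R^d)^k$ be the set of tuples whose entries lie in distinct orbits. By properness, its complement is a locally finite union of affine subspaces of codimension $d\ge2$. So $\Omega$ is open, dense and connected. By density we may assume that the tuple of targets lies in $\Omega$.

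Given $(z_i)\in\Omega$, choose closed balls $D_i$ centred at $z_i$ whose translates $\gamma D_i$ are all disjoint. This is possible because the action is free and proper. Given diffeomorphisms $a_i$ supported inside $D_i$, define $a=\gamma a_i\gamma^{-1}$ on $\gamma D_i$, and let $a$ be the identity elsewhere. The translates are locally finite, so $a$ is a smooth equivariant diffeomorphism. It can send each $z_i$ to any interior point of $D_i$.

The group of smooth equivariant diffeomorphisms therefore has open orbits on $\Omega$. By connectedness it is transitive. Choose $a$ in this group with $a(z_i)=z_i'$ for all $i$.

The map $a$ descends to a diffeomorphism $\bar a$ of the real analytic manifold $Y=\mathbb R^d/\Gamma$. In the strong Whitney topology on $C^1(Y,Y)$, diffeomorphisms form an open set and analytic maps are dense (Grauert, 1958; Hirsch, 1976, Chapter 2, §§1 and 5).

Give $Y$ a complete Riemannian metric and lift it to $\mathbb R^d$. Choose an analytic diffeomorphism $\bar b$ such that, for every $x\in Y$, the distance from $\bar b(x)$ to $\bar a(x)$ is less than half the injectivity radius at $\bar a(x)$. Let $b(z)$ be the unique lift of $\bar b(\Gamma z)$ nearest to $a(z)$. Then $b$ is a continuous lift of $\bar b$ to the universal cover, so it is an analytic diffeomorphism. By uniqueness it commutes with $\Gamma$. Taking $\bar b$ close enough to $\bar a$ gives $\|b(z_i)-z_i'\|<\eta$. ∎

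### A.5 Proof of Corollary 1

The group $\Gamma$ of a rigid pair satisfies $(\star)$. Let $\Gamma_0$ be the stabilizer of $0$. Since $\Gamma$ permutes the finite set $\mathbb Z^d/\Lambda$, the subgroup $\Lambda\Gamma_0$ has finite index. A vector fixed by the linear parts of $\Gamma_0$ therefore has a finite orbit, and is zero. So there are finitely many $\gamma_j\in\Gamma_0$ and a constant $C$ with
$$\|a(0)\|\le C\max_j\|a(0)-L_{\gamma_j}a(0)\|=C\max_j\|a(\gamma_j(0))-\gamma_j(a(0))\|.$$
Write each $\gamma_j$ as a word in $m_1^{\pm1},m_2^{\pm1}$ and telescope. The right side is then at most a constant times the largest prediction error on a fixed finite set of states. This gives (3).

Suppose a computable integer bound $T$ worked for all the rigid pairs. For a flexible pair, some equivariance has $\|a(0)\|>1$. Approximating it uniformly on a large ball gives a polynomial map with rational coefficients that violates (3) for this $T$. Whether a given such map violates (3) is a first-order statement about the reals, and is decidable (Tarski, 1951).

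A search for a violation would therefore halt exactly when $w\ne1$. A search through the consequences of $\mathcal R$ halts exactly when $w=1$. Running both would solve the word problem of $G$, a contradiction. ∎

### A.6 Proof of Theorem 2.2

If $w\ne1$, take $\tilde m_i=m_i$ and use flexibility to move three collinear points to noncollinear ones.

Let $w=1$, so that $\Gamma=\langle m_1,m_2\rangle$ satisfies $(\star)$. Let $\mathcal V$ be the complex span of the functions $1,a_1,\dots,a_d$. By (4), composition with $m_i$ maps $\mathcal V$ into itself. It is injective, hence bijective, so $\mathcal V$ is $\Gamma$-invariant.

The translations in $\Lambda$ act on $\mathcal V$ by commuting operators. Their joint eigenvalues are finitely many homomorphisms $\chi:\Lambda\to\mathbb C^\times$, which $\Gamma$ permutes by $\chi\mapsto\chi\circ L_\gamma$. Let $\Gamma_1$ be the normal subgroup of finite index that fixes them all. Every $\chi$ is trivial on the group $\Lambda_1$ generated by the vectors $L_\gamma v-v$, for $\gamma\in\Gamma_1$ and $v\in\Lambda$. This group is invariant under all the linear parts. It is nonzero, because nonzero vectors have infinite orbits. So it is a lattice of full rank.

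Thus $\Lambda_1$ acts on $\mathcal V$ by commuting unipotent operators, and it fixes a nonzero vector of $\mathcal V/\mathbb C$. In other words, the $\Gamma$-invariant space
$$\mathcal V_1=\{f\in\mathcal V: f(\cdot+v)-f\text{ is constant for each }v\in\Lambda_1\}$$
contains a nonconstant function. Each $f\in\mathcal V_1$ is uniquely the sum of an affine function and a $\Lambda_1$-periodic function of mean zero, and $\Gamma$ respects this splitting. The periodic parts form a finite-dimensional invariant subspace $\mathcal P\subset L^2(\mathbb R^d/\Lambda_1)$.

For a frequency $\xi$ of this torus, let $\kappa(\xi)$ be the squared norm of the projection of $\mathrm e(\xi\cdot z)$ onto $\mathcal P$. The group acts unitarily, and $\gamma$ sends this character to a unimodular multiple of $\mathrm e(L_\gamma^\top\xi\cdot z)$. So $\kappa$ is constant on orbits. Also $\sum_\xi\kappa(\xi)=\dim\mathcal P<\infty$ and $\kappa(0)=0$. Nonzero orbits are infinite, so $\mathcal P=0$.

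Hence $\mathcal V$ contains a nonconstant affine function, which we may take to be real. By irreducibility it contains all affine functions. Since $\dim\mathcal V\le d+1$, the functions $1,a_1,\dots,a_d$ form a basis of the affine functions. So $a$ is affine and invertible. ∎

### A.7 Proof of Theorem 4.1

The group generated by the mechanisms contains the translations by $\Lambda$, and each $m_i$ is $m_0$ followed by one of them. So $a(z)=z+\psi(z)$ satisfies (1) if and only if
$$\psi\text{ is $\Lambda$-periodic}\qquad\text{and}\qquad\psi\circ m_0=M\psi. \tag{8}$$
Clearly (ii) implies (i).

**(i) implies (iii).** Suppose (iii) fails. It suffices to find a nonconstant analytic $\psi:\mathbb R^d\to\mathbb C^d$ with bounded derivative that solves (8). A small multiple of its real or imaginary part then gives an analytic diffeomorphism that contradicts (i).

If $\xi$ is a resonance with least period $n$, choose $v\ne0$ with $M^nv=\mathrm e(\xi\cdot m_0^n(0))v$, and put
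$$\psi(z)=\sum_{j=0}^{n-1}\mathrm e\big(\xi\cdot m_0^j(z)\big)\,M^{-j}v.$$
The summand with $j=n$ would equal the one with $j=0$, so $\psi\circ m_0=M\psi$. The frequencies $(M^\top)^j\xi$ are distinct nonzero elements of $\Lambda^*$, so $\psi$ is $\Lambda$-periodic and nonconstant.

If the mechanisms are not controllable, then $M^\top$ has a complex eigenvector $\xi$ with $\xi\cdot\Lambda=0$, where the dot product is bilinear. Let $\lambda$ be its eigenvalue. If $\lambda=1$, take $\xi$ real and rescale it so that $\xi\cdot b_0\in\mathbb Z$. It is then a resonance. If $\lambda\ne1$, choose $v\ne0$ with $Mv=\lambda v$ and put
$$\psi(z)=\Big(\xi\cdot z+\frac{\xi\cdot b_0}{\lambda-1}\Big)v.$$

**(iii) implies (ii).** Let $\psi$ be a measurable solution of (8). Translation is continuous for local convergence in measure, so $\psi$ is also periodic under the closure $\overline\Lambda$. By controllability, $\mathbb R^d/\overline\Lambda$ is compact. Its frequencies are $\Lambda^*$, and $m_0$ preserves its uniform measure.

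The law of $\psi$ is thus an $M$-invariant probability measure. By Poincaré recurrence, almost every value $v$ of $\psi$ is the limit of a subsequence of $M^jv$. By the Jordan form, such a $v$ lies in the span $V$ of the eigenvectors whose eigenvalues have modulus one. Choose a Hermitian norm on $V$ that $M$ preserves. Then each truncation $\psi_r=\psi\,\mathbf 1_{\|\psi\|\le r}$ is a bounded solution of (8).

The Fourier coefficients of $\psi_r$ lie in $V$ and satisfy
$$M\hat\psi_r(M^\top\xi)=\mathrm e(\xi\cdot b_0)\,\hat\psi_r(\xi).$$
Their norms are therefore constant along orbits of $M^\top$. If $\xi\ne0$ and $\hat\psi_r(\xi)\neq0$, Parseval's identity forces $\xi$ to be periodic. Iterating over its least period $n$ gives
$$M^n\hat\psi_r(\xi)=\mathrm e(\xi\cdot m_0^n(0))\,\hat\psi_r(\xi),$$
so $\xi$ is a resonance. There are none, so every $\psi_r$ is constant almost everywhere, and so is $\psi$. ∎

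### A.8 Proof of Corollary 3

Put $c_i=b_i-b_0$ for $1\le i\le k$. Let $W_\lambda$ be the complex $\lambda$-eigenspace of $M^\top$, and let $\mathcal C(\xi)=(\xi\cdot c_i)_{i\le k}$. Controllability means that $\mathcal C$ is injective on every $W_\lambda$. This requires $k\ge\mu$. When $k\ge\mu$, it holds for almost every choice of the $c_i$.

**Exceptional matrices need $k>\mu$.** Suppose $M$ is exceptional for $n$, that $k=\mu$, and that the mechanisms are controllable. Let $\Phi_n$ be the $n$-th cyclotomic polynomial, of degree $\varphi(n)$. The real space $W=\ker\Phi_n(M^\top)$ has dimension $k\varphi(n)$.

For $\xi\in W$, every number $\xi\cdot M^jc_i$ is an integer combination of those with $0\le j<\varphi(n)$. So the linear map
$$W\to\mathbb R^{k\varphi(n)},\qquad\xi\mapsto(\xi\cdot M^jc_i)_{0\le j<\varphi(n),\ i\le k},$$
is injective by controllability, and hence bijective. The preimage $\xi$ of a nonzero integer vector lies in $\Lambda^*$ and has least period $n$. Since $n\ge2$, we have $\sum_{j<n}(M^\top)^j\xi=0$, so $\xi\cdot m_0^n(0)=0$. As $1$ is an eigenvalue of $M^n$, the vector $\xi$ is a resonance.

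**The stated number suffices.** Let $k=\mu+1$ if $M$ is exceptional, and $k=\mu$ otherwise. For every $n\ge2$, some primitive $n$-th root of unity $\lambda_n$ has $\dim W_{\lambda_n}<k$. For a fixed nonzero $u\in\mathbb C^k$, the tuples $(c_i)$ with $u\in\mathcal C(W_{\lambda_n})$ therefore lie in a proper algebraic set. So for almost every $(c_i)$, the mechanisms are controllable and no $\mathcal C(W_{\lambda_n})$ contains a nonzero vector with algebraic entries. Fix such a choice.

Let $\xi\in\Lambda^*$ have period $n'$. For $\lambda^{n'}=1$ put
$$\xi_\lambda=\sum_{j<n'}\lambda^{-j}(M^\top)^j\xi\ \in W_\lambda.$$
The entries of $\mathcal C(\xi_\lambda)$ are fixed integer polynomials in $\lambda^{-1}$. By our choice, they vanish at $\lambda=\lambda_n$ for each divisor $n\ge2$ of $n'$. By Galois conjugation they vanish at every $n'$-th root of unity $\lambda\ne1$. Controllability gives $\xi_\lambda=0$ for those $\lambda$, so $\xi=\xi_1/n'$ is fixed by $M^\top$.

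A resonance must therefore have period one, with $\mathrm e(\xi\cdot b_0)$ an eigenvalue of $M$. The set $\Lambda^*$ is countable and depends only on $M$ and the $c_i$. So almost every $b_0$ gives no resonance. This proves (a).

**Rational data.** A resonance requires an eigenvalue that is a root of unity. Conversely, if there is such an eigenvalue, then $M^\top$ has a nonzero rational periodic vector $\xi$, say with least period $n$. The finitely many numbers $\xi\cdot M^jc_i$ and $\xi\cdot m_0^n(0)$ are rational. Clearing their denominators turns $\xi$ into a resonance.

Controllability is a rank computation on the vectors $M^jc_i$ with $0\le j<d$. A root of unity of degree at most $d$ has order at most $2d^2$, so the eigenvalue condition amounts to $\det(M^n-I)\neq0$ for $1\le n\le2d^2$. Both tests take polynomial time. This proves (b). ∎
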